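# Sharp Thresholds and Free Adaptation for Qualitative Hypotheses in Integral Norms

Claude

*Autonomous unpublished manuscript*

*Keywords and phrases:* adaptivity, convexity, hypercontractivity, monotonicity, positivity, sharp threshold.

**Abstract.** A function $f$ is observed in Gaussian white noise, and one wants to test that it is nonnegative, monotone, convex or, in general, that $f^{(k)}\ge0$. Under the alternative, $f^{(k)}$ is Hölder continuous and its negative part has $L_p$-norm at least $c$, where $p<\infty$. We prove that this problem has a sharp threshold $c_n$. At distance $(1-\epsilon)c_n$ no test is asymptotically better than guessing, while at distance $(1+\epsilon)c_n$ both error probabilities can be bounded by $1/n$. A single test achieves this for all Hölder exponents in $]0,1]$, all Hölder constants and all $p$. Thus the $\log\log$ penalty for adaptation in integral norms disappears when the hypothesis is qualitative, and not even a constant factor is lost. The proof does not evaluate $c_n$. It rests on an amplification theorem for Gaussian product experiments.

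## 1 Introduction

Let a process $Y$ on $[0,1]$ be given by
$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),$$
where $W$ is standard Brownian motion, $n$ is the sample size and $f\in L^2[0,1]$ is unknown. For a fixed integer $k\ge0$ we test
$$H_o:\quad f^{(k)}\ge0\ \text{ on }]0,1[\ \text{ in the sense of distributions.}$$
The cases $k=0,1,2$ are nonnegativity, monotonicity and convexity. No smoothness is assumed under $H_o$.

For $0<\beta\le1$, $L>0$ and $1\le p<\infty$ let
$$\mathcal F(\beta,L):=\{f\in C^k[0,1]:|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^\beta\text{ for all }x,y\},$$
$$\Delta_p(f):=\|(f^{(k)})^-\|_p .$$
For $k=0$ this is the $L_p$-distance from $f$ to $H_o$. For $k=p=1$ it is the total amount by which $f$ decreases. With $\zeta=(\beta,L,p)$, the alternative is
$$H_A(\zeta,c):=\{f\in\mathcal F(\beta,L):\Delta_p(f)\ge c\}.$$

Dümbgen and Spokoiny (1998, 2001) studied qualitative hypotheses in supremum norm, applied to $f$ itself and, in the later paper, also to $f'$ and $f''$. For sign and monotonicity hypotheses with Lipschitz alternatives they found two things. The minimax power jumps from trivial to perfect at a critical distance, and one test attains this distance without knowing $L$. Related sharp results are due to Lepski and Tsybakov (2000), Datta and Sen (2018), Brutsche and Rohde (2022) and Brutsche and Riepl (2026). All of them concern the supremum norm. For adaptive rates see Baraud, Huet and Laurent (2005) and Akakpo, Balabdaoui and Durot (2014).

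Both phenomena are absent when the simple hypothesis $f=0$ is tested in $L_2$-norm. There the power grows gradually with the distance (Ermakov 1990, Ingster 1993), and adaptation costs a $\log\log$ factor (Spokoiny 1996; see also Ji and Nussbaum 2017). Dümbgen and Spokoiny attributed this contrast to the choice of norm. However, their setting also differs in the null hypothesis. This raises the question of what happens for a qualitative hypothesis in an integral norm.

That combination is difficult. Juditsky and Nemirovski (2002) showed that testing these cones in $L_p$-distance is as hard as estimating $f$, up to logarithmic factors; see also Blanchard, Carpentier and Gutzeit (2018). The lower bounds use pairs of priors with many equal moments, as in Lepski, Nemirovski and Spokoiny (1999). Cai and Low (2011) obtained an exact constant in a moment matching problem with bounded independent means. We know of no sharp threshold or sharp adaptivity result for qualitative hypotheses over smoothness classes with $p<\infty$.

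We show that both phenomena hold for every finite $p$, with adaptation to $\beta$, $L$ and $p$ at once. The main step is that any test with slightly nontrivial power can be replaced by an almost perfect one at a slightly larger distance. As in Friedgut's (1999) theorem on random satisfiability, the threshold is proved to be sharp without being located.

The tests are defined in Section 2 and their optimality is stated in Section 3. Section 4 contains the amplification theorem. Section 5 describes what remains open, and Section 6 gives the proofs.

## 2 Definition of the tests

### 2.1 The critical distance

A test is a measurable function $\phi$ of the data with values in $[0,1]$. Its *advantage* against an alternative $H_A$ is
$$\inf_{f\in H_A}\mathbb E_f\phi-\sup_{f\in H_o}\mathbb E_f\phi .$$
We call $H_A$ *testable with error $e$* if some test has level at most $e$ on $H_o$ and power at least $1-e$ throughout $H_A$. The benchmark for a statistician who knows $\zeta$ is
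$$c_n(\zeta):=\inf\{c>0:\text{some test has advantage at least }1/2\text{ against }H_A(\zeta,c)\}.$$

Throughout, $\mathcal Z$ is an arbitrary compact subset of $]0,1]\times\,]0,\infty[\,\times[1,\infty[$. With $\rho_n:=(\log n/n)^{\beta/(2k+2\beta+1)}$, the proofs give
$$C^{-1}\rho_n(\log n)^{-2}\le c_n(\zeta)\le C\rho_n\tag{2.1}$$
for $\zeta\in\mathcal Z$ and large $n$. We need nothing more about the size of $c_n$.

### 2.2 One test for all parameters

Consider the at most $n^6$ triples $(L,p,c)$ with
$$L,c\in\{j/n:1\le j\le n^2\},\qquad p\in\{1+j/n:0\le j\le n^2-1\}.$$
For each triple, form the union of those sets $H_A((\beta,L,p),c)$, $0<\beta\le1$, which are testable with error $n^{-7}$.

This union is again testable with error $n^{-7}$. Indeed, the sets are nested in $\beta$, the tests form a weak\* compact subset of $L^\infty(\mathbb P_0)$, and each map $\phi\mapsto\mathbb E_f\phi$ is weak\* continuous.

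Choose such a test for every triple, and let $\phi_n^*$ be their maximum. It depends only on $k$ and $n$, and
$$\sup_{f\in H_o}\mathbb E_f\phi_n^*\le1/n .$$

## 3 Optimality of the tests

**Theorem 3.1** *Fix $\lambda>0$ and $\mathcal Z$. The following holds for all sufficiently large $n$ and all $\zeta\in\mathcal Z$.*

**(a)** *If $\lambda>1$, then*
$$\inf_{f\in H_A(\zeta,\lambda c_n(\zeta))}\mathbb E_f\phi_n^*\ \ge\ 1-1/n .$$

**(b)** *If $\lambda<1$, then every test $\phi$ of level $\alpha$, even one designed for this $\zeta$, satisfies*
$$\inf_{f\in H_A(\zeta,\lambda c_n(\zeta))}\mathbb E_f\phi\ \le\ \alpha+1/\log n .$$

Thus $\phi_n^*$ is sharp-optimal for all $\beta\le1$, all $L$ and all $p<\infty$ simultaneously. Both parts follow from a self-improvement property.

**Theorem 3.2** *Fix $\lambda>1$, $a>0$ and $\mathcal Z$. The following holds for all sufficiently large $n$, all $\zeta\in\mathcal Z$ and all $c>0$. If some test has advantage at least $(\log n)^{-a}$ against $H_A(\zeta,c)$, then $H_A(\zeta,\lambda c)$ is testable with error $n^{-a}$.*

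**Remark.** The number $1/2$ in the definition of $c_n$ is therefore immaterial. Prescribe any level $\alpha_n\ge n^{-a}$ and any power between $\alpha_n+(\log n)^{-a}$ and $1-n^{-a}$. The smallest distance at which these can be met is $(1+o(1))c_n(\zeta)$.

## 4 An amplification theorem for Gaussian product experiments

Let $C_j,K_j\subset\mathbf R^d$ and $v_j:K_j\to[0,1]$ for $1\le j\le m$. Define
$$\Theta_o:=\prod_jC_j,\qquad \Theta_A(V):=\Big\{\theta\in\prod_jK_j:\sum_jv_j(\theta_j)>V\Big\}.$$
For a set $\Theta$ of such sequences, $\Theta^r$ consists of all sequences obtained from a member of $\Theta$ by moving each $\theta_j$ by at most $r$ in Euclidean norm. Below, $Z,Z_1,Z_2,\ldots$ are independent standard Gaussian vectors in $\mathbf R^d$.

**Theorem 4.1** *For each $\epsilon>0$ there is an $m_0$ with the following property. Let $m\ge m_0$ and $r,\eta,\delta\in\,]0,1]$, and suppose that:*

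*(4.1) each $K_j$ meets $C_j$ and can be covered by $Q$ balls of radius $(\log m)^{1/2}/30$;*

*(4.2) $\max\{d,Q,1/r,1/\eta,1/\delta\}\le\exp((\log m)^{1/3})$;*

*(4.3) some test based on $(\theta_j+Z_j)_{j\le m}$ has advantage at least $\delta$ for $\Theta_o^r$ against $\Theta_A(V)^r$.*

*Then there is a test of $\Theta_o$ against $\Theta_A(V+\eta m)$, based on $(\theta_j+(1+\epsilon)^{-1/2}Z_j)_{j\le m}$, whose error probabilities are at most*
$$\exp\big(-\exp(\tfrac12(\log m)^{1/2})\big).$$

No convexity or symmetry is required. For a one-sided hypothesis such as $C_j=[0,\infty[$, the thickening is undone by adding $r$ to every observation. The losses $r$ and $\eta$ are negligible whenever the critical violation per coordinate is only logarithmically small. Moment matching guarantees this for qualitative hypotheses. For $C_j=\{0\}$ and Euclidean distance, the critical signal per coordinate is of order $m^{-1/4}$, and the theorem gives nothing.

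**Remark on the proof.** Duality first yields a score for each coordinate. Its mean has, up to a tiny error, constant sign on small balls. We use this to show that the score has negligible Hermite components of low degree. A slight reduction of the noise then reduces its second moment by a large factor. The remaining work concerns rare parameter values at which the score is not small.

The duality step is in the spirit of Goldenshluger, Juditsky and Nemirovski (2015) and Polyanskiy and Wu (2019). The link between high degree and sensitivity to noise comes from Benjamini, Kalai and Schramm (1999). Liu, van Handel and Verdú (2018) smooth tests with a semigroup to prove strong converses. Nagda and Wein (2026) relate weak and strong Gaussian detection in a different setting, with a simple null hypothesis and computational constraints.

## 5 Some further questions

### 5.1 Explicit constants and algorithms

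We do not obtain a closed formula for $c_n(\zeta)$. Also, $\phi_n^*$ is built from solutions of minimax problems, and we make no claim that it can be computed efficiently.

### 5.2 Other distances and smoothness classes

For $k\ge1$ one may also consider the $L_p$-distance from $f$ itself to $H_o$. Its $p$-th power is not additive over subintervals, and our proof does not cover it.

The restriction $\beta\le1$ cannot simply be dropped. For $k=0$ and $\beta>1$, the class defined by the Hölder seminorm contains $f(x)=Sx-A$ for all $S\ge A>0$. The squared $L_2$-distance of this function from $H_o$ is $A^3/(3S)$, whereas $\Delta_p(f)^p=A^{p+1}/((p+1)S)$. For $p>2$, no test has positive advantage at any distance.

## 6 Proofs

We use three classical results.

- *Minimax theorem* (Fan 1953). Let $\Gamma(x,y)$ be concave and upper semicontinuous in $x$ on a compact convex set, and convex in $y$ on a convex set. Then $\max_x\inf_y\Gamma=\inf_y\max_x\Gamma$.
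- *Hypercontractivity* (Nelson 1973). If $G=\sum_iG_i$ is the Hermite expansion by degree of a square integrable function of $Z$, then $\|\sum_iu^{i/2}G_i\|_4\le\|G\|_2$ for $0\le u\le1/3$.
- *Isoperimetry* (Borell 1975). For Borel sets $A$, $\mathbb P\{\operatorname{dist}(Z,A)\le D\}\ge\Phi(\Phi^{-1}(\mathbb P\{Z\in A\})+D)$, where $\Phi$ is the standard Gaussian distribution function.

Two randomizations are used repeatedly. First, an observation with sample size $n_1+n_2$ can be split into independent observations with sample sizes $n_1$ and $n_2$. Second, if $\mathcal Q$ is a linear contraction between Hilbert spaces, an observation of $f$ yields one of $\mathcal Qf$ with the same sample size: apply $\mathcal Q$ and add independent noise with covariance $(I-\mathcal Q\mathcal Q^*)/n$. In particular, since $H_o$ is a cone, $\mu H_A$ is no harder to test than $H_A$ when $\mu\ge1$.

**Rescaling.** Put
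$$s:=k+\beta,\qquad T:=\lceil(n/\log n)^{1/(2s+1)}\rceil,\qquad N:=nT^{-(2s+1)}.$$
Uniformly on $\mathcal Z$ we have $N/\log n\to1$ and $T^\beta\rho_n\to1$. Moreover $N\le\log n$ and $n^{1/(2k+4)}\le T\le n$ for large $n$.

Replacing $f$ by $T^sf(\cdot/T)$ gives a white noise model on $[0,T]$ with sample size $N$. We keep the symbol $H_o$, and write $\Sigma(L)$ for the analogue of $\mathcal F(\beta,L)$ on $[0,T]$. The alternative $H_A(\zeta,c)$ becomes
$$f\in\Sigma(L),\qquad\bar\Delta(f):=\Big(\frac1T\int_0^T\big((f^{(k)})^-\big)^p\Big)^{1/p}\ge\gamma:=cT^\beta.\tag{6.1}$$

Until the proof of Theorem 4.1, $n$ is sufficiently large and constants depend only on $k,\mathcal Z,\lambda,a$. The first lemma is a moment matching bound of the kind used by Juditsky and Nemirovski (2002).

**Lemma 6.1** *There is a constant $c_0>0$ such that, if $\gamma\le c_0(\log n)^{-2}$, every test has advantage less than $(\log n)^{-a}$ against (6.1).*

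**Proof of Lemma 6.1.** Let $q:=\lceil\log n\rceil$, $x_*:=1+q^{-2}$ and $x_i:=\cos(i\pi/q)$ for $0\le i\le q$. Lagrange interpolation gives $P(x_*)=\sum_iw_iP(x_i)$ for polynomials of degree at most $q$, with weights of alternating sign. Inserting the constant $1$ and the Chebyshev polynomial of degree $q$ shows that $\sum w_i=1$ and $\sum|w_i|\le\cosh\sqrt2<3$. Hence $M:=\sum w_i^+\le2$, and the probability measures
$$\pi:=M^{-1}\Big(\delta_{x_*}+\sum_iw_i^-\delta_{x_i}\Big),\qquad\nu:=M^{-1}\sum_iw_i^+\delta_{x_i}$$
have the same first $q$ moments.

Fix $\psi\in C_c^\infty(]0,1[)$ such that $\psi^{(k)}$ takes negative values. Put $\psi_j:=\psi(\cdot-j)$ for $0\le j<T$, and choose $f_0$ with $f_0^{(k)}=\sum_j|\psi_j^{(k)}|$. Consider $f=f_0+\sum_j\xi_j\psi_j$. After multiplying $\psi$ by a small constant, $f\in\Sigma(L)$ whenever all $|\xi_j|\le2$, and $4\|\psi\|_2^2\le e^{-5}$.

If the $\xi_j$ are independent with law $\nu$, then $f\in H_o$. If they have law $\pi$, then with probability at least $1-9/T$ at least $T/3$ of them equal $x_*$. In that case
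$$\bar\Delta(f)\ge q^{-2}\|(\psi^{(k)})^-\|_1/3\ge c_0(\log n)^{-2}.$$

The sufficient statistic for $\xi_j$ is Gaussian with mean $N^{1/2}\|\psi\|_2\xi_j$ and variance one. Expand its two mixture densities in Hermite polynomials and apply the Cauchy–Schwarz inequality. Their squared total variation distance is then at most
$$\sum_{i>q}\frac{(4N\|\psi\|_2^2)^i}{i!}\le\sum_{i>q}e^{-4i}\le n^{-4}.$$
So every advantage is at most $Tn^{-2}+9/T$. □

**Proof of Theorem 3.2.** We are given a test with advantage at least $(\log n)^{-a}$ against (6.1) at sample size $N$; call it the *weak test*. By Lemma 6.1,
$$\gamma\ge c_0(\log n)^{-2}.\tag{6.2}$$
Put $\mu:=\lambda^{1/2}$ and $L_1:=L/\mu$. After dividing the data by $\mu$, our task is to test $H_o$ against
$$f\in\Sigma(L_1),\qquad\bar\Delta(f)\ge\mu\gamma\tag{6.3}$$
at sample size $\lambda N$. Split the data into a pilot sample of size $(\lambda-\mu)N$ and a main sample of size $\mu N$.

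*Step 1: a confidence set.* On each interval $J_i:=[i/2,i/2+1]$, $0\le i\le2T-2$, take an orthonormal basis of the polynomials of degree at most $k$. Estimate the corresponding coefficients of $f$ from the pilot sample and round them to integers. Let $\mathcal C$ be the set of all functions whose coefficients are within $B_0$ of these estimates.

For a suitable constant $B_0$, Gaussian tail bounds give $\mathbb P_f\{f\notin\mathcal C\}\le n^{-a-1}$ for every $f$. There are only countably many possible sets $\mathcal C$, so the choices below are measurable.

If $\mathcal C\cap H_o$ is empty, reject. Otherwise, if $\mathcal C\cap\Sigma(L_1)$ is empty, accept. In the remaining case fix $b\in\mathcal C\cap\Sigma(L_1)$ and condition on the pilot sample.

There is then a constant $B\ge1$ with two properties. First, every $g\in\mathcal C\cap\Sigma(L_1)$ satisfies
$$\max_{l\le k}\|(g-b)^{(l)}\|_\infty\le B,\qquad g^{(k)}\ge-B.\tag{6.4}$$
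Second, if $g\in\mathcal C\cap H_o$ and $|b^{(k)}|\le M$ on $J_{i-1}\cup J_{i+1}\subset\,]0,T[$, then
$$\|g-b\|_{L^1(J_i)}+\sum_{l<k}\|(g-b)^{(l)}\|_{L^\infty(J_i)}\le B(1+M).\tag{6.5}$$

For the first part of (6.4), write $g-b$ on $J_i$ as a Taylor polynomial of degree $k$ plus a remainder whose derivatives up to order $k$ are bounded by $2L$. The definition of $\mathcal C$ bounds the coefficients of the polynomial.

For the second part let
$$q_i(x):=(x-i/2)^k(i/2+1-x)^k\ \text{ on }J_i,\qquad\ell_i(g):=(-1)^k\int_{J_i}q_i^{(k)}g,$$
with $q_i=0$ off $J_i$. Integration by parts gives $\ell_i(g)=\int q_i\,dg^{(k)}$ when $g^{(k)}$ is a finite measure near $J_i$. Approximating $q_i$ by nonnegative test functions shows that $\ell_i\ge0$ on all of $H_o$. Since $q_i^{(k)}$ is a polynomial of degree $k$ on $J_i$, the functional $\ell_i$ varies by at most a constant on $\mathcal C$. As $\mathcal C$ meets $H_o$, we get $\ell_i\ge-C$ on $\mathcal C$. Hölder continuity now gives $g^{(k)}\ge-B$.

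In the situation of (6.5), $q_{i-1}+q_i+q_{i+1}$ is bounded away from zero on $J_i$. So the nonnegative measure $g^{(k)}$ has mass at most $C(1+M)$ there, and the same type of bound holds for the total variation of $(g-b)^{(k)}$. For $k=0$ this is (6.5). For $k\ge1$, repeat the Taylor argument with a polynomial of degree $k-1$.

*Step 2: gluing windows.* Fix an integer $\ell>6$ with $(1-6/\ell)\mu>\mu^{1/2}$. Let $w\ge3$ be a constant to be chosen, and put $A:=\ell w$ and $m:=\lfloor T/A\rfloor-1$. Until $w$ is chosen, constants do not depend on it.

For an offset $o\in\{0,w,\ldots,(\ell-1)w\}$ define the windows
$$I_j:=[o+(j-1)A,\ o+jA],\qquad1\le j\le m.$$
The *core* $I_j^\circ$ consists of the points of $I_j$ at distance at least $3w$ from its ends.

Call $I_j$ *active* if $\min_{I_j}b^{(k)}\le B$. On an active window, $|b^{(k)}|\le B+LA$. On an inactive window, every $g\in\mathcal C\cap\Sigma(L_1)$ has $g^{(k)}>0$, by (6.4).

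For an active window choose a smooth $\chi_j:I_j\to[0,1]$ which vanishes within distance $w$ of the ends and equals one at distance at least $2w$ from them. We may assume $|\chi_j^{(l)}|\le Cw^{-l}$ for $l\le k+1$. Put $u_j^*(x):=B(x-\min I_j)^k/k!$ and
$$\mathcal U_j^o:=\{(g-b)|_{I_j}:g\in\mathcal C\cap H_o\}\cup\{u_j^*\},$$
$$\mathcal U_j^A:=\{(g-b)|_{I_j}:g\in\mathcal C\cap\Sigma(L_1)\}\cup\{u_j^*\}.$$
For an inactive window put $\chi_j:=0$ and $\mathcal U_j^o=\mathcal U_j^A:=\{0\}$.

Let $h:[0,T]\to[0,1]$ have Lipschitz constant $1/w$, vanish on the cores, and equal one outside the windows and within distance $2w$ of their ends. Choose $\tilde b$ with $\tilde b^{(k)}=b^{(k)}+B_1h$, where $B_1$ is a constant. For $u=(u_j)$ put
$$f_u:=\tilde b+\sum_j\chi_ju_j .$$
On $I_j$ we have
$$f_u^{(k)}=(1-\chi_j)b^{(k)}+\chi_j(b+u_j)^{(k)}+e_j+B_1h,\qquad e_j:=\sum_{l<k}\binom kl\chi_j^{(k-l)}u_j^{(l)}.\tag{6.6}$$
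In particular, $f_u^{(k)}=(b+u_j)^{(k)}$ on $I_j^\circ$. For $u_j=u_j^*$, direct calculation gives $|e_j|\le C$ and $|e_j'|\le C/w$.

Suppose all $u_j\in\mathcal U_j^o$. For $u_j\ne u_j^*$, (6.5) gives $|e_j|\le C(1+B+LA)/w\le C$. The second term of (6.6) is nonnegative. The first term is at least $-B$, and the first and third terms can be negative only where $h=1$. So for a sufficiently large constant $B_1$,
$$f_u\in H_o\quad\text{if all }u_j\in\mathcal U_j^o.\tag{6.7}$$

Suppose instead that all $u_j\in\mathcal U_j^A$. By (6.4), $\sum e_j+B_1h$ is bounded by $C$ and has Lipschitz constant $C/w$. Consider $G:=b^{(k)}+\sum\chi_ju_j^{(k)}$. For $x,y$ in the same window, the convex combination in (6.6) gives
$$|G(x)-G(y)|\le L_1|x-y|^\beta+B|\chi_j(x)-\chi_j(y)|.$$
For other pairs, either all $\chi_j$ vanish at both points or $|x-y|\ge w$; also $|G-b^{(k)}|\le B$ everywhere. In all cases
$$|f_u^{(k)}(x)-f_u^{(k)}(y)|\le L_1|x-y|^\beta+C\min\{1,|x-y|/w\}\le(L_1+Cw^{-\beta})|x-y|^\beta .$$
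Now fix $w$ so large that
$$f_u\in\Sigma((L_1+L)/2)\quad\text{if all }u_j\in\mathcal U_j^A.\tag{6.8}$$

*Step 3: a finite-dimensional product problem.* Put
$$\xi:=(\log n)^{-3},\quad\tau:=\xi^{1/\beta},\quad d:=\lceil\tau^{-k-3}(\log n)^4\rceil,\quad r:=1/d .$$
Let $P_j$ be the orthogonal projection of $L^2(I_j)$ onto the step functions with $d$ equal steps, and identify its range isometrically with $\mathbf R^d$. Define
$$\theta_j(u):=N^{1/2}P_j(\chi_ju),\qquad C_j:=\theta_j(\mathcal U_j^o),\qquad K_j:=\theta_j(\mathcal U_j^A),$$
$$v_j(\theta):=\frac1{AB^p}\sup\Big\{\int_{I_j^\circ}\big(((b+u)^{(k)})^-\big)^p:\ u\in\mathcal U_j^A,\ \theta_j(u)=\theta\Big\},$$
$$V:=\frac{T(\gamma+(L+2)\xi)^p}{AB^p},\qquad\eta:=(\log n)^{-2p-1},\qquad\delta:=(\log n)^{-a}.$$

We check the conditions of Theorem 4.1. By (6.4), $0\le v_j\le1$. The sets $C_j$ and $K_j$ meet by construction. The functions $\chi_ju$, $u\in\mathcal U_j^A$, are uniformly bounded and equicontinuous on an interval of fixed length, and $N\le C\log m$. Thus (4.1) holds with a constant $Q$. Condition (4.2) holds because all quantities in it are bounded by a power of $\log n$.

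For (4.3), extend $\tilde b$ to the real line by keeping $\tilde b^{(k)}$ constant beyond each end of $[0,T]$. These constants are nonnegative, so (6.7) and (6.8) remain true on the line. Let $\varrho_\tau=\tau^{-1}\varrho(\cdot/\tau)$, where $\varrho$ is a fixed smooth probability density supported in $[-1,1]$. For $\theta\in(\mathbf R^d)^m$ define on $[0,T]$
$$f^\theta(x):=\Big(\varrho_\tau*\Big(\tilde b+N^{-1/2}\sum_j\theta_j\Big)\Big)(x)+\xi x^k/k! .$$
Convolution with $\varrho_\tau$ is a contraction on $L^2$. Hence from $(\theta_j+Z_j)_j$ we can simulate an observation of $f^\theta$ with sample size $N$, and apply the weak test to it.

Suppose $\|\theta_j-\theta_j(u_j)\|\le r$ with $u_j\in\mathcal U_j^o\cup\mathcal U_j^A$ for all $j$. We claim that
$$(f^\theta)^{(k)}=\varrho_\tau*f_u^{(k)}+\xi+e,\qquad\|e\|_\infty,\ \|e'\|_\infty\le\xi.\tag{6.9}$$
Here $e$ is the convolution of $\varrho_\tau^{(k)}$ with
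$$N^{-1/2}\sum_j(\theta_j-\theta_j(u_j))+\sum_j(P_j-I)(\chi_ju_j).$$
The functions $\varrho_\tau^{(k)}$ and $\varrho_\tau^{(k+1)}$ have supremum norms and Lipschitz constants at most $C\tau^{-k-3}$, and any translate of their support meets at most two windows. The first sum therefore contributes at most $C\tau^{-k-3}r$ to $|e|$ and $|e'|$. In the second sum, move the self-adjoint operator $P_j-I$ onto the kernel. Since $\|\chi_ju_j\|_1\le C$ by (6.4) and (6.5), its contribution is at most $C\tau^{-k-3}/d$. Both bounds are $O((\log n)^{-4})$, which proves (6.9).

If $\theta\in\Theta_o^r$, then (6.7) and (6.9) give $f^\theta\in H_o$.

If $\theta\in\Theta_A(V)^r$, we can choose $u_j\in\mathcal U_j^A$ as above with
$$\sum_j\int_{I_j^\circ}\big(((b+u_j)^{(k)})^-\big)^p>AB^pV .$$
Then $\bar\Delta(f_u)\ge\gamma+(L+2)\xi$. By (6.8) and (6.9), $f^\theta\in\Sigma((L_1+L)/2+2\xi)\subset\Sigma(L)$, and
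$$\|(f^\theta)^{(k)}-f_u^{(k)}\|_\infty\le L\tau^\beta+2\xi=(L+2)\xi .$$
So $f^\theta$ satisfies (6.1). This proves (4.3).

*Step 4: the final test.* The main sample yields observations of $\theta_j(f-b)$ with independent noise $\mu^{-1/2}Z_j$. For each of the $\ell$ offsets, apply the test of Theorem 4.1 with $\epsilon=\mu-1$. Reject if any of these tests rejects.

If $f\in\mathcal C\cap H_o$, then $(\theta_j(f-b))_j\in\Theta_o$ for every offset.

Now let $f\in\mathcal C$ satisfy (6.3). Almost every point of $[A,T-2A]$ belongs to a core for $\ell-6$ of the offsets. By (6.2), $T\gamma^p\to\infty$. So by (6.4), for some offset,
$$\sum_j\int_{I_j^\circ}\big((f^{(k)})^-\big)^p\ge(1-6/\ell)\big(T\mu^p\gamma^p-3AB^p\big)\ge\mu^{1/2}T\gamma^p .$$
Inactive windows contribute nothing to this sum. By (6.2) we also have $\xi/\gamma\to0$ and $\eta m=o(T\gamma^p)$. Hence $(\theta_j(f-b))_j\in\Theta_A(V+\eta m)$ for this offset.

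Both error probabilities are therefore at most
$$n^{-a-1}+\ell\exp\big(-\exp(\tfrac12(\log m)^{1/2})\big)\le n^{-a}.\qquad\square$$

**Proof of (2.1).** The lower bound is Lemma 6.1. Step 1 above makes no use of the weak test. By (6.4), it rejects whenever $f\in\mathcal C\cap\Sigma(L_1)$ and $\bar\Delta(f)>B$. This gives the upper bound. □

**Proof of Theorem 3.1 (a).** Write $c_n=c_n(\zeta)$ and $\mu:=\lambda^{1/5}$. By (2.1), the grid of Section 2.2 contains a triple $(L',p',c')$ with
$$L\le L'\le\mu L,\qquad p-1/n\le p'\le p,\qquad\mu^3c_n\le c'\le\mu^4c_n\le1 .$$
Some test has advantage at least $1/2$ against $H_A(\zeta,\mu c_n)$. By Theorem 3.2, $H_A(\zeta,\mu^2c_n)$ is testable with error $n^{-7}$. Since $\Delta_{p'}\le\Delta_p$,
$$H':=H_A((\beta,L',p'),c')\subset\mu\,H_A(\zeta,\mu^2c_n).$$
Thus $H'$ is testable with error $n^{-7}$, and $\phi_n^*$ has power at least $1-n^{-7}$ on it.

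It remains to show $H_A(\zeta,\lambda c_n)\subset H'$. Suppose $f\in\mathcal F(\beta,L)$ and $\Delta_{p'}(f)<c'$. Then $(f^{(k)})^-\le1+L$, and as $c'\ge1/n$,
$$\Delta_p(f)^p\le(1+L)^{p-p'}(c')^{p'}\le((1+L)n)^{1/n}(c')^p<(\mu c')^p\le(\lambda c_n)^p.\qquad\square$$

**Proof of Theorem 3.1 (b).** Suppose a test had advantage at least $1/\log n$ against $H_A(\zeta,\lambda c_n)$. By Theorem 3.2, $H_A(\zeta,\lambda^{1/2}c_n)$ would be testable with error $1/n$. This contradicts the definition of $c_n$. □

**Proof of Theorem 4.1.** Constants now depend only on $\epsilon$, and $m$ is sufficiently large. Put
$$R:=(\log m)^{1/2},\qquad t:=e^R,\qquad\kappa:=\delta^2/(16m).$$
By (4.2), $m^{-2}\le\kappa\le m^{-1}$. The index $j$ is omitted when only one coordinate is involved.

*Step 1: scores.* Let $C^r$ and $K^r$ be the thickenings of $C$ and $K$ by $r$. On $K^r$ define
$$v^r(\theta):=\sup\{v(\theta'):\theta'\in K,\ \|\theta'-\theta\|\le r\}.$$
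Then $\Theta_A(V)^r$ is the set of all $\theta\in\prod K_j^r$ with $\sum v_j^r(\theta_j)>V$.

Let $\pi$ and $\nu$ be finitely supported priors on $K^r$ and $C^r$, and let $p_\pi,p_\nu$ be the resulting densities of $\theta+Z$. For measurable $S:\mathbf R^d\to[-1,1]$ set
$$\Gamma(S;\pi,\nu):=\int(S-S^2/2)p_\pi-\int Sp_\nu-\kappa\int v^r\,d\pi,\qquad\omega:=-\inf_{\pi,\nu}\sup_S\Gamma .$$
Taking $S=0$ shows $\omega\le\kappa$. Taking $\pi=\nu$ concentrated in $C\cap K$ shows $\omega\ge0$. The choice $S=(p_\pi-p_\nu)/(p_\pi+p_\nu)$ gives
$$\sup_S\Gamma\ge\tfrac12\mathsf h^2-\kappa\int v^r\,d\pi,\qquad\mathsf h^2:=\int(p_\pi^{1/2}-p_\nu^{1/2})^2 .$$
Hence we can choose priors $\pi_j,\nu_j$ with
$$\omega_j+\tfrac12\mathsf h_j^2\le\kappa\int v_j^r\,d\pi_j+\kappa\eta/4 .$$

In particular $\mathsf h_j^2\le3\kappa$. The two product mixtures thus have total variation distance at most $(3\kappa m)^{1/2}<\delta/2$. If $\sum_j\int v_j^r\,d\pi_j\ge V+\eta m/4$, Chebyshev's inequality would give
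$$\Big(\bigotimes_j\pi_j\Big)\big(\Theta_A(V)^r\big)\ge1-\frac4{\eta^2m}\ge1-\delta/2,$$
contradicting (4.3). Consequently
$$\sum_j\omega_j\le\kappa(V+\eta m/2).\tag{6.10}$$

The functions $S$ form a convex, weakly compact subset of the Gaussian $L^2$-space. On it, $\Gamma$ is concave and norm continuous, hence weakly upper semicontinuous. It is affine in $(\pi,\nu)$. The minimax theorem provides one $S$ with $\Gamma(S;\pi,\nu)\ge-\omega$ for all $\pi,\nu$. Put
$$a_0:=\sup_{\theta\in C^r}\mathbb ES(\theta+Z),\qquad F:=S-a_0,\qquad g(\theta):=\mathbb EF(\theta+Z).$$
Then $|F|\le2$, and
$$g\le0\ \text{ on }C^r,\qquad g(\theta)\ge\tfrac12\mathbb ES(\theta+Z)^2+\kappa v^r(\theta)-\omega\ \text{ on }K^r.\tag{6.11}$$
At a point of $C\cap K$ this gives $\mathbb ES^2\le2\kappa$ and $|g|\le\kappa$, so $|a_0|\le2\kappa^{1/2}$. Therefore
$$\mathbb EF(\theta+Z)^2\le4(g(\theta)+3\kappa)\quad\text{on }K^r.\tag{6.12}$$

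*Step 2: less noise gives a much smaller second moment.* Let $r_0:=r/(d^{1/2}+3R)$ and $\sigma_*^2:=1+r_0^2$. Gaussian concentration gives $\mathbb P\{r_0\|Z\|>r\}\le m^{-4}$. Define
$$\bar g(\theta):=\mathbb Eg(\theta+r_0Z)=\mathbb EF(\theta+\sigma_*Z),\qquad y=y(\theta):=\bar g(\theta)+4\kappa .$$
By (6.11),
$$\bar g\le2m^{-4}\ \text{ on }C,\qquad\bar g\ge\kappa v-\omega-3m^{-4}\ \text{ on }K.\tag{6.13}$$
For $\theta\in K$, inequality (6.12) and the bound $g\ge-\kappa$ on $K^r$ yield
$$\mathbb EF(\theta+\sigma_*Z)^2\le4y,\qquad\mathbb E|g(\theta+r_0Z)|\le y.\tag{6.14}$$

For $0<\sigma\le\sigma_*$ let
$$F_\sigma(z):=\mathbb EF\big(z+(\sigma_*^2-\sigma^2)^{1/2}Z\big).$$
Then $F_{r_0}=g$, and $F_\sigma(\theta+\sigma Z)$ has mean $\bar g(\theta)$.

Fix $\theta\in K$, and let $\sum_iG_i$ be the Hermite expansion of $F(\theta+\sigma_*Z)$. Then $F_\sigma(\theta+\sigma Z)=\sum_i(\sigma/\sigma_*)^iG_i$. Its second moment is $M(\sigma^2/\sigma_*^2)$, where
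$$M(u):=\sum_iu^i\|G_i\|_2^2 .$$
Put $u_0:=r_0^2/\sigma_*^2\le1/3$. Hölder's inequality, hypercontractivity and (6.14) give
$$M(u_0)\le\big(\mathbb E|g(\theta+r_0Z)|\big)^{2/3}\big(\mathbb Eg(\theta+r_0Z)^4\big)^{1/3}\le y^{2/3}(4y)^{2/3}\le4y^{4/3}.$$

Now fix
$$\sigma^2:=(1+\epsilon/2)^{-1},\qquad\sigma_1^2:=(1+\sigma^2)/2,$$
and define $\tau$ by $u_0^\tau=\sigma_1^2$. By (4.2), $c(\log m)^{-1/3}\le\tau<1$ for a constant $c>0$. Hölder's inequality for the series $M$ yields
$$\mathbb EF_{\sigma_1}(\theta+\sigma_1Z)^2\le M(u_0^\tau)\le M(u_0)^\tau M(1)^{1-\tau}\le4y^{1+\tau/3}.\tag{6.15}$$

Split each observation into the independent parts
$$X=\theta+\sigma Z,\qquad X'=\theta+(2/\epsilon)^{1/2}Z' .$$
With $s^2:=\sigma_1^2-\sigma^2$, put
$$H:=F_\sigma,\qquad U(z):=\tfrac12\mathbb E|F_{\sigma_1}(z+sZ)| .$$
Then $|H|\le2U\le2$ and $\mathbb EH(X)=\bar g(\theta)$. For $\theta\in K$, Jensen's inequality with (6.14) and (6.15) gives
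$$\mathbb EH(X)^2\le4y,\qquad\mathbb EU(X)^2\le\min\{y,\ y^{1+\tau/3}\}.\tag{6.16}$$

*Step 3: multiplying the score by $t$.* Define
$$D:=(2\log(8t))^{1/2},\qquad u_1:=1/(4t),\qquad u_2:=\Phi(\Phi^{-1}(u_1)-D/s),$$
$$J:=\begin{cases}1+tH(X)&\text{if }U(X)\le u_2,\\1/4&\text{otherwise.}\end{cases}$$
Since $|tH|\le1/2$ on $\{U\le u_1\}$, we have $1/4\le J\le3/2$. We claim that for every $\theta\in\mathbf R^d$,
$$\mathbb EJ\le1+t\bar g(\theta)^+.\tag{6.17}$$

By the Neyman–Pearson lemma, $U(z)\ge\Phi(\Phi^{-1}(U(z'))-\|z-z'\|/s)$ for all $z,z'$. So $\{U>u_2\}$ contains the $D$-neighbourhood of $\{U>u_1\}$. Write $p_i:=\mathbb P\{U(X)>u_i\}$. Since $\sigma\le1$, isoperimetry gives
$$p_2\ge\Phi(\Phi^{-1}(p_1)+D)\ge\min\{1/2,\ 8tp_1\}.$$
The last step uses $\Phi(z+D)\ge e^{D^2/2}\Phi(z)$ for $z\le-D$.

If $p_2\ge1/2$, then $\mathbb EJ\le7/8$. Otherwise $p_2\ge8tp_1$, and we take expectations in the pointwise inequality
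$$J\le1+tH(X)-\tfrac14\,1\{U(X)>u_2\}+2t\,1\{U(X)>u_1\}.$$
This proves (6.17).

Next put $\Lambda:=(3+2t)/u_2^2$. Gaussian tail bounds give $\log\Lambda=O(R)$. We have
$$1/J\le1-tH(X)+\Lambda U(X)^2.\tag{6.18}$$
On $\{U\le u_2\}$ this follows from $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$. On the complement it follows from $|H|\le2$.

We also need the cautious score $J_0:=1+H(X)/16$. The same elementary inequality and (6.16) give
$$\mathbb E(1/J_0)\le1-\bar g(\theta)/32+\kappa/8\quad\text{for }\theta\in K.\tag{6.19}$$

*Step 4: choosing between the two scores.* Let
$$K':=\{\theta\in K:y(\theta)\le m^{-1/2}\},\qquad K'':=\{\theta\in K:y(\theta)>m^{-1/8}\}.$$
For $\theta'\in K'$ and $\theta''\in K''$, a change of Gaussian measure, the Cauchy–Schwarz inequality and (6.14) give
$$\tfrac12m^{-1/8}\le\bar g(\theta'')\le(4y(\theta'))^{1/2}e^{\|\theta'-\theta''\|^2/2}\le2m^{-1/4}e^{\|\theta'-\theta''\|^2/2}.$$
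Hence $\|\theta'-\theta''\|\ge R/3$.

Let $\hat z$ be the centre nearest to $X'$ among those in (4.1). For $\theta\in K$, some centre $z_0$ is within $R/30$ of $\theta$. If a centre $z$ has $\|z-\theta\|\ge R/6$, then $\theta$ lies on the side of $z_0$ of the hyperplane bisecting $z$ and $z_0$, at distance at least $R/15$ from it. Therefore
$$\mathbb P\{\|\hat z-\theta\|\ge R/6\}\le Qm^{-\epsilon/900}\le m^{-\epsilon/1000}.$$

Define
$$E:=\begin{cases}J&\text{if }\operatorname{dist}(\hat z,K')<R/6,\\J_0&\text{otherwise,}\end{cases}$$
and let $q=q(\theta)$ be the probability of the first case. Then $q\ge1-m^{-\epsilon/1000}$ on $K'$ and $q\le m^{-\epsilon/1000}$ on $K''$.

The choice between the scores is independent of $X$. So (6.13) and (6.17) give
$$\mathbb EE\le1+2tm^{-4}\quad\text{for }\theta\in C.\tag{6.20}$$
We show that
$$1-\mathbb E(1/E)\ge t(\kappa v(\theta)-\omega)-7\kappa\quad\text{for }\theta\in K.\tag{6.21}$$
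By (6.18) and (6.19), the left side is at least
$$q\big(t\bar g-\Lambda\,\mathbb EU(X)^2\big)+(1-q)\big(\bar g/32-\kappa/8\big).\tag{6.22}$$

Since $\tau\log m\ge c(\log m)^{2/3}$ and $\log\Lambda=O((\log m)^{1/2})$, we have $\Lambda m^{-\tau/24}\le1$. For $\theta\notin K''$, (6.16) thus gives $\Lambda\,\mathbb EU(X)^2\le y$. In that case (6.22) is at least
$$t_q\bar g-4\kappa,\qquad t_q:=q(t-1)+(1-q)/32 .$$
There are three cases.

- If $\theta\in K'$, then $t-2\le t_q\le t$. Now (6.21) follows from (6.13) and $|\kappa v-\omega|\le\kappa$.
- If $\theta\notin K'\cup K''$, then $\bar g\ge m^{-1/2}/2$ and $t_q\ge1/32$. So (6.22) is at least $t\kappa$.
- If $\theta\in K''$, then $\mathbb EU(X)^2\le y\le2\bar g$ and $q\Lambda=o(1)$. So (6.22) is at least $\bar g/128\ge t\kappa$.

In the last two cases (6.21) follows because $\kappa v-\omega\le\kappa$.

*Step 5: the product.* The variables $E_1,\ldots,E_m$ are independent and positive. On $\Theta_o$, (6.20) gives $\mathbb E\prod_jE_j\le2$. On $\Theta_A(V+\eta m)$, inequalities (6.21), (6.10) and (4.2) give
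$$\mathbb E\prod_jE_j^{-1}\le\exp\big(-\kappa m(t\eta/2-7)\big)\le\exp(-t^{2/3}).$$
Reject when $\prod_jE_j\ge\exp(t^{2/3}/2)$. By Markov's inequality, both error probabilities are at most $2\exp(-t^{2/3}/2)\le\exp(-t^{1/2})$. □
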